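\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\eqdef}{\triangleq}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ol}{\overline}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Two-Agent Coordination over State-Dependent Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents wish to coordinate their actions with an i.i.d.\ state sequence. Agent~1 knows the sequence in advance. Agent~2 sees only the past outputs of a memoryless channel driven by the state and by both actions. All alphabets are finite. Larrousse, Lasaulce, and Wigger characterized the time-averaged distributions that the agents can implement. We give a short, self-contained proof of their theorem, including the case where the information constraint holds with equality.

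The direct part needs no typical sets, no coding rates, and no covering or packing lemma. One elementary integral, a finite form of the Poisson matching lemma, bounds the probability of every history of play from below, and the weak law of large numbers finishes the argument. The converse is one telescoping sum. The proof also gives a smaller bound on the auxiliary alphabet.
\end{abstract}

\section{Introduction}\label{sec:intro}

When agents have no dedicated link, their actions must both earn the present payoff and carry information about the future. For two agents, one of whom knows the future states, this trade-off is described exactly by a single information constraint \cite[Theorem~1]{LLW}. The purpose of this paper is to give a simpler proof of that result.

The model has $T$ stages and finite alphabets $\set S,\set X,\set A,\set Y$. The states $S_1,\dots,S_T\in\set S$ are independent and identically distributed (i.i.d.) with law $\rho$. At stage $t$, Agent~1 plays $X_t\in\set X$ and Agent~2 plays $A_t\in\set A$.\footnote{Our $S,X,A$ are the $X_0,X_1,X_2$ of \cite{LLW}. We write $S_i^j$ for $(S_i,\dots,S_j)$ and $S^j$ for $S_1^j$.} Agent~2 then observes the output $Y_t\in\set Y$ of a memoryless channel:
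\begin{equation}\label{eq:channel}
\Pr[Y_t=y\mid S^T,X^t,A^t,Y^{t-1}]=\Gamma(y|S_t,X_t,A_t).
\end{equation}
For any stage payoff $\omega(s,x,a)$, the expected average payoff is the mean of $\omega$ under the \emph{averaged distribution}
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T P_{S_tX_tA_t}.
\end{equation}
The question is which averaged distributions can be approached as $T\to\infty$.

Gossner, Hern\'andez, and Neyman \cite{GHN} answered it when $Y_t=(S_t,X_t)$, and Cuff and Zhao \cite{CZ} when $Y_t=X_t$. Le Treust \cite{LT} treats noisy channels whose only input is $X_t$. For the general channel \eqref{eq:channel}, the converse and the cardinality bound are due to Larrousse, Lasaulce, and Wigger \cite{LLW}, and the direct part to Larrousse, Lasaulce, and Bloch \cite[Theorem~5]{LLB}. The latter proof chains source codes and Gel'fand--Pinsker codes \cite{GP} over blocks, with four rates and three typicality tolerances. It is stated for a strict information constraint. Equality calls for a further argument, which in related settings is given separately \cite{LT,LTT}.

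We keep the block-Markov plan of \cite{GHN,CZ,LLB}, in which each block tells Agent~2 what to play in the next one. As in \cite{LLB}, the first block is special. The direct part is then simplified in three ways.
\begin{itemize}
\item In each block, each agent performs one minimization over a shared list of exponential random variables. This replaces both the source code and the channel code.
\item The whole play is analyzed at once, through the pointwise bound \eqref{eq:key} on the probability of a history. There are no error events to list, and no need to follow the effect of a wrong action of Agent~2 on later outputs.
\item The block lengths decrease linearly. The same scheme therefore works when the constraint is tight, with no separate argument.
\end{itemize}

The minimization rule is not ours. It is the Poisson functional representation of Li and El Gamal \cite{LE}, and Lemma~\ref{lem:race}, which we prove in a few lines, is the finite case of the Poisson matching lemma of Li and Anantharam \cite{LA}. Our weights \eqref{eq:p}--\eqref{eq:q} combine those used in \cite{LA} for channels with state and for joint source--channel coding. Liu and Li \cite{LL} apply the same tool to networks. Bounding success from below, instead of bounding errors from above, is in the spirit of Yassaee, Aref, and Gohari \cite{YAG}. Our converse uses the auxiliary variable of \cite{LLW} and shortens the calculation by telescoping entropies instead of mutual informations (cf.\ \cite{Kramer}). No result of these papers is assumed below.

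\section{Problem formulation and main results}\label{sec:results}

A pair of strategies consists of deterministic maps $(\sigma_t,\tau_t)_{1\le t\le T}$. Agent~2 plays $A_t=\tau_t(Y^{t-1})$. Agent~1 plays $X_t=\sigma_t(S^T)$ under \emph{non-causal coding}, and $X_t=\sigma_t(S^t)$ under \emph{causal coding}.

\begin{definition}[Implementability]\label{def:impl}
A distribution $\ol Q$ on $\set S\times\set X\times\set A$ is implementable if, for each $\epsilon>0$ and all large enough $T$, some pair of strategies has an averaged distribution \eqref{eq:avg} within $\epsilon$ of $\ol Q$ in every entry.
\end{definition}

An \emph{extension} of $\ol Q$ is a law of the form
\begin{equation*}
Q(s,x,a,v,y)=\ol Q(s,x,a)\,Q(v|s,x,a)\,\Gamma(y|s,x,a),
\end{equation*}
where $v$ ranges over a finite set $\set V$. (Infinite sets give nothing more; see the Appendix.) For such a law, put
\begin{align*}
R(Q)&\eqdef I(S;A),\\
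C(Q)&\eqdef I(V;Y|A)-I(V;S|A)\\
&= H(V|S,A)-H(V|Y,A).
\end{align*}

\begin{theorem}[Non-causal coding \cite{LLW}]\label{thm:nc}
Let $\ol Q$ have $S$-marginal $\rho$. Then $\ol Q$ is implementable under non-causal coding if and only if it has an extension $Q$ with
\begin{equation}\label{eq:constraint}
R(Q)\le C(Q).
\end{equation}
The extension can be chosen with $|\set V|\le|\set S||\set X|$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:nc}.
\end{proof}

The bound stated in \cite{LLW} is $|\set V|\le|\set S||\set X||\set A|$. The companion result of that paper takes only a few more lines, so we include it.

\begin{theorem}[Causal coding \cite{LLW}]\label{thm:c}
Let $\ol Q$ have $S$-marginal $\rho$. Then $\ol Q$ is implementable under causal coding if and only if $S$ and $A$ are independent under $\ol Q$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:c}.
\end{proof}

\section{Proof of Theorem~\ref{thm:nc}}\label{sec:nc}

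We prove the converse, then two short lemmas, then the direct part. The cardinality bound is proved in the Appendix.

\subsection{Converse}

Fix $T$ and a pair of strategies, and let $V_t\eqdef(Y^{t-1},S_{t+1}^T)$. Then
\begin{equation*}
H(Y_t|V_t)-H(S_t|V_t)=H(Y^t,S_{t+1}^T)-H(Y^{t-1},S_t^T).
\end{equation*}
The right side telescopes, so
\begin{align}
\sum_{t=1}^T\big[H(Y_t|V_t)&-H(S_t|V_t)\big]=H(Y^T)-H(S^T)\nonumber\\
&\le\sum_{t=1}^T\big[H(Y_t|A_t)-H(S_t)\big].\label{eq:tele}
\end{align}
The inequality holds because $A_t$ is a function of $Y^{t-1}$ and the states are independent.

Let $J$ be uniform on $\{1,\dots,T\}$ and independent of the play. Put $V=(J,V_J)$ and $(S,X,A,Y)=(S_J,X_J,A_J,Y_J)$. By \eqref{eq:channel}, the law of these variables is an extension of the averaged distribution. Dividing \eqref{eq:tele} by $T$ and using $H(Y|A,J)\le H(Y|A)$ gives
\begin{equation*}
H(S)-H(S|V)\le H(Y|A)-H(Y|V).
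\end{equation*}
Since $A$ is a function of $V$, the left side is $I(S;A)+I(V;S|A)$ and the right side is $I(V;Y|A)$. This is \eqref{eq:constraint}.

By the Appendix, every averaged distribution thus has an extension that satisfies \eqref{eq:constraint} and uses one fixed alphabet $\set V$ of size $|\set S||\set X|$. An implementable $\ol Q$ is a limit of averaged distributions. A subsequence of their extensions converges to an extension of $\ol Q$, which satisfies \eqref{eq:constraint} by continuity.

\subsection{Two lemmas}

A \emph{randomized pair} is a pair of strategies drawn at random, independently of the states and of the channel noise. In other words, the agents may use shared randomness.

\begin{lemma}[Time sharing]\label{lem:mix}
Under either kind of coding, the averaged distribution of a randomized pair of any fixed horizon is implementable. Limits of implementable distributions are implementable.
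\end{lemma}
\begin{proof}
For a horizon $T_0$ there are finitely many deterministic pairs, with averaged distributions $P_1,\dots,P_N$. A randomized pair yields a mixture $\sum_i\lambda_iP_i$. For a large horizon $T$, use pair $i$ on $\lfloor\lambda_iT/T_0\rfloor$ separate runs of $T_0$ stages, and play constant actions on the at most $NT_0$ remaining stages. The result is within $NT_0/T$ of the mixture. The second claim is immediate from Definition~\ref{def:impl}.
\end{proof}

A \emph{race} on a finite set $\set Z$ is a family $(E_z)_{z\in\set Z}$ of independent exponential variables of mean one. For a distribution $p$ on $\set Z$, its winner is
\begin{equation*}
W(p)\eqdef\operatorname*{arg\,min}_{z:\,p(z)>0}\ E_z/p(z).
\end{equation*}
Ties have probability zero and are broken in a fixed order.

\begin{lemma}[Matching \cite{LA}]\label{lem:race}
If $p,q$ are distributions on $\set Z$ and $p(z),q(z)>0$, then
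\begin{equation*}
\Pr[W(p)=W(q)=z]\ge\frac{p(z)}{1+p(z)/q(z)}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $r(u)=p(u)/p(z)+q(u)/q(z)$. Both winners equal $z$ if $E_u>r(u)E_z$ for all $u\ne z$. This event has probability
\begin{equation*}
\int_0^\infty e^{-\xi}\prod_{u\ne z}e^{-r(u)\xi}\,\mathrm d\xi
=\frac1{1/p(z)+1/q(z)-1}.
\end{equation*}
Dropping the $-1$ gives the claim.
\end{proof}

\subsection{Achievability}\label{sec:ach}

Let $Q$ be an extension of $\ol Q$ satisfying \eqref{eq:constraint}, and write $R=R(Q)$. If $R=0$, then $S$ and $A$ are independent and one stage is enough. The agents draw $A\sim\ol Q_A$ from shared randomness, Agent~1 draws $X\sim\ol Q(\cdot|S,A)$, and Lemma~\ref{lem:mix} applies. Assume from now on that $C(Q)\ge R>0$.

\textit{A law for the first block:}
There are $s^*,a^*,x',x''$ with
\begin{equation}\label{eq:signal}
\rho(s^*)\big[\Gamma(\cdot|s^*,x'',a^*)-\Gamma(\cdot|s^*,x',a^*)\big]\ne0.
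\end{equation}
Otherwise $V$ and $Y$ would be independent given $(S,A)$ under $Q$. That would give $I(V;Y|A)\le I(V;S,Y|A)=I(V;S|A)$, contrary to $C(Q)>0$.

Define a law $Q_0$ as follows. The state is $S\sim\rho$, and $V$ is a fair bit independent of $S$. The actions are $A=a^*$, and $X=x''$ if $(S,V)=(s^*,1)$ and $X=x'$ otherwise. The output $Y$ is drawn from $\Gamma$. The laws of $Y$ given $V=1$ and given $V=0$ differ by the vector in \eqref{eq:signal}, so $C(Q_0)=I_{Q_0}(V;Y)>0$. Fix an integer $K$ with $K\,C(Q_0)>R$.

\textit{Blocks:}
Fix positive integers $B$ and $n$. Put $m_0=KB$, and for $1\le b\le B+1$ put $m_b=B+1-b$ and $Q_b=Q$. The play consists of blocks $0,\dots,B$, and block $b$ has $nm_b$ stages. (Block $B+1$ is empty.) The choice of $K$ for $b=0$, and the decreasing lengths for $b\ge1$, give
\begin{equation}\label{eq:slack}
m_{b+1}R<m_b\,C(Q_b),\qquad 0\le b\le B.
\end{equation}
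These inequalities are strict even when $C(Q)=R$.

Bold letters denote words, so that $\bs_b$ is the word of states in block $b$. A single-letter law applied to words means the product over their letters. Empty products equal one, and conditional laws given null events are fixed arbitrarily.

For each block $b$ the agents share an independent race, with winner $W_b(\cdot)$. It is run on all pairs $(\bv,\ba)$, where $\bv$ is a word of $nm_b$ letters from the auxiliary alphabet of $Q_b$ and $\ba\in\set A^{nm_{b+1}}$. Agents~1 and~2 use the respective weights
\begin{align}
p_b(\bv,\ba)&\eqdef Q_b(\bv|\bs_b,\ba_b)\,Q(\ba|\bs_{b+1}),\label{eq:p}\\
q_b(\bv,\ba)&\eqdef Q_b(\bv|\by_b,\ba_b)\,Q(\ba).\label{eq:q}
\end{align}
Each agent keeps its own copy of $\ba_b$ and uses that copy in its weights. Both start from $\ba_0=(a^*,\dots,a^*)$.

\textit{Encoding:}
At the start of block $b$, Agent~1 sets $(\bv_b,\ba_{b+1})=W_b(p_b)$. It then plays a word $\bx_b$ drawn from $Q_b(\cdot|\bs_b,\ba_b,\bv_b)$ with fresh randomness.

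\textit{Decoding:}
Agent~2 plays its copy of $\ba_b$ and observes $\by_b$. It takes the second component of $W_b(q_b)$ as its copy of $\ba_{b+1}$. Its actions depend only on the races and on outputs of earlier blocks, so these rules define a randomized pair.

\textit{Analysis:}
A history $h=(\bs_b,\bx_b,\ba_b,\bv_b,\by_b)_{b=0}^B$ lists the states, the actions actually played, the auxiliary words of Agent~1, and the outputs. Let $P$ be its law. We compare $P$ with the product law
\begin{equation*}
P^*(h)\eqdef\prod_{b=0}^BQ_b(\bs_b,\bx_b,\ba_b,\bv_b,\by_b).
\end{equation*}

Fix $h$ with $P^*(h)>0$. Inserting its words in \eqref{eq:p}--\eqref{eq:q} gives \emph{non-random} distributions $p_b$ and $q_b$. Both are positive at $z_b\eqdef(\bv_b,\ba_{b+1})$. Put
\begin{equation*}
L_b(h)\eqdef\frac{p_b(z_b)}{q_b(z_b)}
=\frac{Q_b(\bv_b|\bs_b,\ba_b)}{Q_b(\bv_b|\by_b,\ba_b)}\cdot
\frac{Q(\ba_{b+1}|\bs_{b+1})}{Q(\ba_{b+1})}.
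\end{equation*}
Let $G$ be the event that the states are those of $h$ and that $W_b(p_b)=W_b(q_b)=z_b$ for all $b$. The states and the races are independent, so Lemma~\ref{lem:race} gives
\begin{equation}\label{eq:G}
\Pr[G]\ge\prod_{b=0}^B
\frac{\rho(\bs_b)\,Q_b(\bv_b|\bs_b,\ba_b)\,Q(\ba_{b+1}|\bs_{b+1})}{1+L_b(h)}.
\end{equation}
Suppose that $G$ occurs and that the play has agreed with $h$ before block $b$. By induction on $b$, both agents then hold the word $\ba_b$ of $h$, and Agent~1 selects the word $\bv_b$ of $h$. So block $b$ also agrees with $h$ with conditional probability
\begin{equation}\label{eq:step}
Q_b(\bx_b|\bs_b,\ba_b,\bv_b)\,\Gamma(\by_b|\bs_b,\bx_b,\ba_b).
\end{equation}
Multiply \eqref{eq:G} by the factors \eqref{eq:step}. Since $Q_0(\ba_0|\bs_0)=1$ and block $B+1$ is empty, we have $\prod_bQ(\ba_{b+1}|\bs_{b+1})=\prod_bQ_b(\ba_b|\bs_b)$. The numerator is therefore the chain-rule expansion of $P^*(h)$, and
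\begin{equation}\label{eq:key}
P(h)\ge P^*(h)\prod_{b=0}^B\frac1{1+L_b(h)}.
\end{equation}

Now draw $h$ from $P^*$, and let $n\to\infty$ with $B$ fixed. Then $\log L_b$ is a sum of $nm_b$ i.i.d.\ terms of mean $-C(Q_b)$ and $nm_{b+1}$ i.i.d.\ terms of mean $R$. By the weak law of large numbers and \eqref{eq:slack}, $\frac1n\log L_b$ tends in probability to a negative constant. Hence each $L_b$ tends to $0$ in probability. By \eqref{eq:key}, the total variation distance between $P^*$ and $P$ is
\begin{equation*}
\sum_h\big(P^*(h)-P(h)\big)^+\le1-\mathbb E_{P^*}\prod_{b=0}^B\frac1{1+L_b}\longrightarrow0.
\end{equation*}
The averaged distribution of our randomized pair thus converges to that of $P^*$, which for every $n$ equals
\begin{equation*}
\theta\,\ol Q_0+(1-\theta)\,\ol Q,\qquad
\theta=\frac{m_0}{\sum_bm_b}=\frac{2K}{2K+B+1}.
\end{equation*}
Here $\ol Q_0$ is the $(S,X,A)$-marginal of $Q_0$. By Lemma~\ref{lem:mix}, this mixture is implementable, and so is its limit $\ol Q$ as $B\to\infty$. \qed

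\begin{remark}
The direct results of \cite{LT,LLB} ask that the empirical distribution of $(S_t,X_t,A_t)_{t\le T}$ be close to $\ol Q$ with high probability, and not only in the mean. Our strategies have this property too. Those built in Lemma~\ref{lem:mix} consist of independent runs of a fixed length, so the weak law of large numbers applies to their empirical distribution.
\end{remark}

\section{Proof of Theorem~\ref{thm:c}}\label{sec:c}

\textit{Converse:}
Under causal coding, $Y^{t-1}$ is generated from $S^{t-1}$ and the channel noise. Hence $A_t=\tau_t(Y^{t-1})$ is independent of $S_t$, that is, $P_{S_tA_t}(s,a)=\rho(s)P_{A_t}(a)$. Laws of this form are preserved by averages and by limits.

\textit{Achievability:}
The one-stage randomized pair at the start of Section~\ref{sec:ach} is causal and has distribution $\ol Q$. Apply Lemma~\ref{lem:mix}. \qed

\appendix[Proof of Cardinality Bound]

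Given an extension $Q$ of $\ol Q$, we find an extension $Q'$ of $\ol Q$ with $|\set V'|\le|\set S||\set X|$ and $C(Q')\ge C(Q)$. This suffices, because $R(Q)$ depends only on $\ol Q$.

For a law $\mu$ on $\set S\times\set X$, let $f_a(\mu)$ be the value of $H(S)-H(Y)$ under $\mu(s,x)\Gamma(y|s,x,a)$. Let $\mu_{a,v}$ be the law of $(S,X)$ given $(A,V)=(a,v)$ under $Q$. Then
\begin{align*}
C(Q)={}&H(Y|A)-H(S|A)\\
&+\sum_a\ol Q(a)\sum_vQ(v|a)f_a(\mu_{a,v}),
\end{align*}
and the first two terms depend only on $\ol Q$ and $\Gamma$.

For each $a$ with $\ol Q(a)>0$, maximize $\sum_v\lambda_vf_a(\mu_{a,v})$ over the vectors $\lambda\ge0$ that satisfy
\begin{equation*}
\sum_v\lambda_v\,\mu_{a,v}(s,x)=\ol Q(s,x|a)\quad\text{for all }(s,x).
\end{equation*}
These $|\set S||\set X|$ equations force $\sum_v\lambda_v=1$, and $\lambda_v=Q(v|a)$ is a solution. The maximum is attained at a vertex $\lambda^a$ of this polytope, and a vertex has at most $|\set S||\set X|$ nonzero entries. Set
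\begin{equation*}
Q'(s,x,a,v,y)=\ol Q(a)\,\lambda^a_v\,\mu_{a,v}(s,x)\,\Gamma(y|s,x,a).
\end{equation*}
This is an extension of $\ol Q$ with $C(Q')\ge C(Q)$. Every term of $C$ is conditioned on $A$, so the values of $V$ in use can be renamed $1,2,\dots$ separately for each $a$. This gives the bound.

If $V$ ranges over an infinite alphabet, the sums over $v$ become conditional expectations. Given $A=a$, the mean of $(\mu_{a,V},f_a(\mu_{a,V}))$ lies in the convex hull of the compact graph of $f_a$. It is therefore a finite mixture of points of that graph, and we are back in the finite case. \qed

\end{document}
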